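# Time Critical Disinformation Influence Minimization from Past Cascades: A Square-Root Law for Unknown Symmetric Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose responders know neither the links nor the transmission rates of a social network, and have only watched earlier disinformation spread from the adversary's own accounts. How many cascades must they see before they can choose $k$ good source users for a counter campaign? We answer this question for connected networks of $n$ users with exponential transmission times and arbitrary symmetric rates, when complete cascades record who infected whom and when. For fixed $\varepsilon>0$, a polynomial time algorithm uses $\sqrt{n/k}\cdot\mathrm{polylog}(n)$ cascades and saves at least $(1-1/e)\mathrm{OPT}-\varepsilon n$ users in expectation. For influence maximization under a deadline, the same number of cascades gives the ratio $1-1/e-\varepsilon$, even if all of them start from one arbitrary user. For both problems, any constant ratio needs $\Omega(\sqrt{n/k})$ cascades when $k$ is at most a small constant fraction of $n$. Symmetry is essential: if opposite rates may differ by any fixed factor above one, disinformation minimization needs exponentially many cascades.**

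Keywords—social networks; information cascades; disinformation; sample complexity; first passage percolation

## I. Introduction

A counter campaign succeeds by reaching users before the disinformation does. Luo, Cui, Zheng and Zeng [1] modeled this race in continuous time, with a detection delay and a deadline. They proved that greedy selection of counter sources is a $(1-1/e)$-approximation, and their experiments indicate that knowing the transmission rates matters greatly.

This leaves open where that knowledge comes from. Responders cannot release test rumors from users of their choice. What they have is the adversary's history, and every cascade in it starts from the same few accounts. A counter campaign starts elsewhere and may depend on links that the disinformation almost never crosses. For example, the link between two communities stays invisible if the disinformation reaches both at nearly the same moment.

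We show that this effect has a universal limit when rates are symmetric, and we determine the resulting sample complexity up to logarithmic factors. We assume exponential transmission times, a connected network, and complete cascades that identify each user's infector. Our results are as follows.

1. With symmetric rates, $O(\sqrt{n/k}\,\varepsilon^{-5}\log^8(n/\varepsilon))$ cascades from the adversary's sources suffice to save $(1-1/e)\mathrm{OPT}-\varepsilon n$ users in expectation (Theorem 4). There is no condition on the degrees, the range of the rates or the position of the sources.
2. With symmetric rates, the same number of single-source cascades gives a $(1-1/e-\varepsilon)$-approximation for influence maximization under a deadline (Theorem 4). The sources are arbitrary and may all coincide.
3. For $k$ up to a small constant fraction of $n$, every constant ratio for either problem requires $\Omega(\sqrt{n/k})$ cascades (Theorem 1).
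4. Any fixed amount of asymmetry raises the requirement for disinformation minimization to $e^{\Omega(n)}$ cascades, already for $k=1$ (Theorem 2).

Thus a larger budget needs *less* data. The algorithm estimates no rates. It cuts the recorded cascades into waiting times and reassembles them into samples of diffusions that never took place. The main step is an inequality showing that two users cannot be infected much more synchronously than their distance and the size of their neighborhoods allow (Theorem 3).

Section II reviews earlier work. Sections III and IV give the model and the problem. Section V proves the lower bounds and the properties of cascades that we need. Section VI presents and analyzes the algorithm, and Section VII concludes.

## II. Related Work

Kempe et al. [2] introduced the submodular approach to influence maximization, and Gomez-Rodriguez and Schölkopf [3] carried it to continuous time. Budak et al. [4] studied counter campaigns. Borgs et al. [5] introduced reverse sampling, which Tong et al. [6] adapted to rumor blocking. Like [1], these works take the network as given.

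Network inference recovers it from cascades [7]. Guarantees have been proved with independently seeded users [8], with a uniformly random source [9], and under an incoherence condition [10]. Balkanski et al. [11] showed that coverage functions cannot in general be optimized from samples. Chen et al. [12] maximize influence from polynomially many discrete-time cascades whose seeds follow a product distribution. Eckles et al. [13] obtain additive guarantees by querying cascades from random users. Seed selection from simulations of the model or from observed cascades is also studied in [14], [15].

Much of this work covers directed networks or does not observe infectors, and is more general than ours in those respects. To our knowledge, it gives no guarantee for all symmetric networks when every cascade starts from one fixed, arbitrary source.

Several of our tools are borrowed. Reserving a few seeds as sentinels that stop reverse searches appears in [16], [17]. Replaying logged transitions from queues is used in offline reinforcement learning [18]. The proof of Theorem 3 uses Chatterjee's perturbation method for fluctuation lower bounds [19] and a standard tail bound for growth processes, for which see [20]. The exchangeability step in Lemma 3 is familiar from stable lotteries in committee selection [21].

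## III. Diffusion Model

### A. Pairwise Transmission Times

Let $V$ be a set of $n\ge2$ users. Every unordered pair $e$ has a rate $\alpha_e\ge0$, and the pairs of positive rate form a connected graph. A *world* $\tau$ gives each pair an independent exponential time $\tau_e$ of rate $\alpha_e$, with $\tau_e=\infty$ when $\alpha_e=0$. Write $D$ for shortest path distance in the world and
$$B(S,r)=\{v:D(S,v)\le r\}.$$
Distinct paths of finite positive length have distinct lengths almost surely, so we ignore ties.

This is the model of [1] with $\alpha_{uv}=\alpha_{vu}$. Using one time for both directions does not change the law of the diffusion, because only the direction leaving the earlier endpoint matters. The growing ball $B(S,r)$ is a Markov chain in $r$. From state $U$, each pair $e$ leaving $U$ transmits at rate $\alpha_e$.

### B. Two Campaigns

Disinformation starts from a nonempty set $S_A$ at time $0$. The counter campaign starts from $S$ at time $d$, where $0<d<T$. Users keep the first message they receive. As shown in [1], user $v$ is *saved* by the deadline $T$ exactly when
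$$d+D(S,v)\le D(S_A,v)\le T. \tag{1}$$

### C. Observed Cascades

A *cascade* from a source set $A$ is an unopposed diffusion in an independent world. It records $t_v=D(A,v)$ for every user and the infector of every user outside $A$. Its *transmission pairs* join users to their infectors. The *exposure* of a pair $e=\{u,w\}$ is
$$\xi_e=|t_u-t_w|,$$
the time during which exactly one endpoint is infected.

## IV. Problem Definition

A learner receives $V$, a budget $1\le k\le n$, the time parameters and $m$ independent cascades. It does not receive the links or the rates. It returns a set $S$ of at most $k$ users. We consider two objectives.

* **Disinformation minimization (DM).** All cascades start from $S_A$, and $\sigma(S)$ is the expected number of users satisfying (1). Put $h=T-d$ and $A_0=S_A$.
* **Influence maximization (IM).** Each cascade starts from a single user. These users are arbitrary and fixed in advance. The objective is $\sigma(S)=\mathbb E|B(S,T)|$. Put $h=T$ and $A_0=\emptyset$.

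In both cases define
$$\mathrm{OPT}=\max_{|S|\le k}\sigma(S),\qquad W=\max_{|S|\le k}\mathbb E|B(S,h)|.$$
Then $\max\{k,\mathrm{OPT}\}\le W\le n$, and $W=\mathrm{OPT}$ for IM. A learner is judged by $\mathbb E\sigma(S)$, averaged over the cascades and its own random choices.

## V. Key Problem Properties

We first prove the lower bounds. We then show that cascades can be spliced into worlds, and that few cascades are needed to do so.

### A. Hardness

A *path of duration $y$* has $L$ edges, each of rate $L/y$. Its traversal time has mean $y$ and variance $y^2/L$. For fixed $y$, it is within any fixed tolerance of $y$ with probability $1-e^{-\Omega(L)}$.

**Theorem 1.** *For every $\gamma\in(0,1)$ there is $c>0$ such that the following holds for both DM and IM. If $1\le k\le cn$ and $m\le c\sqrt{n/k}$, then for every learner there is a connected symmetric network, with all cascades starting from one user, on which $\mathrm{OPT}\ge cn$ and $\mathbb E\sigma(S)\le\gamma\,\mathrm{OPT}$.*

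*Proof.* Fix an integer $q\ge(4000/\gamma)^2$, and let $\beta=q^{-1/2}$ and $L=\lfloor n/(2kq^2)\rfloor$. For small enough $c$ we have $L\ge4q^2$ and $m\le\sqrt L/(3q^{3/2})$.

Attach $kq$ paths of duration $1$, called *legs*, to the source $a$. This uses at most $n/q$ users. Distribute the other users evenly as leaves on the tips of the legs, with rate $1$. Every tip gets between $n/(2kq)$ and $2n/(kq)$ leaves. A *branch* is a leg with its leaves, excluding $a$.

Divide the branches into $k$ blocks of $q$. In each block choose a uniformly random tip as the *center*, and join it to the other tips of the block at rate $\beta$. Take $d=1/4$ and $T=2$ for DM, and $T=1/2$ for IM.

*The optimum.* Seed the centers and consider a leaf of another tip. By Chebyshev's inequality, all legs of its block have length in $[1/2,3/2]$ with probability at least $1-4q/L\ge1/2$. Independently, the edge from the center to its tip has length at most $1/4$ with probability at least $\beta/5$, and its own edge does with probability at least $1/5$. When all three events occur, both objectives count the leaf. There are at least $n/4$ such leaves, so
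$$\mathrm{OPT}\ge \frac{n}{200\sqrt q}. \tag{2}$$

*The value of a fixed set.* Suppose $S$ meets $f(S)$ central branches. Every counted leaf is within distance $2$ of $S$. In DM its shortest path from $S$ avoids $a$. In IM that path can contain $a$ only if some leg of the leaf's block has length at most $1/2$. This accounts for at most $4qn/L\le n/q$ leaves in expectation.

Along paths of length at most $2$ that avoid $a$, a seed in a noncentral branch reaches at most $1+2\beta+4\beta^2q\le7$ branches in expectation. The seeds in a central branch reach at most $q$. Adding the users that are not leaves,
$$\sigma(S)\le\frac{2n}{q}+\bigl(7k+qf(S)\bigr)\frac{2n}{kq}. \tag{3}$$

*What the learner finds.* Delete the rate-$\beta$ edges of block $j$ and keep all other transmission times. A cascade changes only if a deleted edge is shorter than the difference between the lengths of its two legs. This has probability at most $q\beta\sqrt{2/L}$. Hence the output $S'$ on the modified data, with the same random choices, differs from $S$ with probability at most $m\sqrt{2q/L}\le1/(2q)$.

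The set $S'$ is independent of the center of block $j$. Let $n_j(\cdot)\le q$ count the branches of that block met by a set. The probability that $S$ meets the central branch is at most
$$\frac1{2q}+\frac{\mathbb E\,n_j(S')}{q}\le\frac1q+\frac{\mathbb E\,n_j(S)}q .$$
Summing over blocks gives $\mathbb Ef(S)\le2k/q$. By (3), $\mathbb E\sigma(S)\le20n/q$ for some choice of centers. Comparing with (2), and taking $c\le1/(200\sqrt q)$, proves the theorem. ∎

The next theorem alone uses the directed model of [1], with independent times in the two directions.

**Theorem 2.** *For every $\gamma,\kappa\in(0,1)$ there is $c>0$ such that the following holds for all large $n$. For every DM learner with $k=1$ and $m\le e^{cn}$, there is a connected network on which $\mathrm{OPT}\ge n/2$ and $\mathbb E\sigma(S)\le\gamma\,\mathrm{OPT}$, although every edge is present in both directions with rates within a factor $1+\kappa$.*

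*Proof.* Fix an integer $q\ge10/\gamma$, and put $\theta=\kappa/(1+\kappa)$ and $L=\lfloor n/(4q^3)\rfloor$. Join the source to each of $q$ *hubs* by a path of duration $2-\theta/3$. Join each hub to each of $q$ *candidates* by a route made of two consecutive paths of duration $1$. This uses at most $n/q$ users. Distribute the rest evenly as rate-$1$ leaves of the hubs.

Choose a uniformly random special candidate. On the half of each of its routes adjacent to the hub, multiply the rates *toward the hub* by $1+\kappa$. These halves now have duration $1-\theta$ in that direction. Set $d=\theta/3$ and $T=4$. With probability $1-e^{-\Omega(n)}$, every path is traversed in each direction within $\theta/20$ of its duration.

On this event the disinformation reaches all route midpoints before it reaches any candidate. It therefore crosses the modified halves away from the hubs, and the cascade does not depend on the modified times. For small $c$, the data are within total variation distance $o(1)$ of data independent of the special candidate. So the learner selects that candidate, or an interior user of one of its routes, with probability at most $1/q+o(1)$.

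On the same event, the disinformation reaches the hubs at times $2-\theta/3\pm\theta/20$. A counter campaign from the special candidate reaches all of them by time $2-2\theta/3+\theta/10$, which is earlier. Thus
$$\mathrm{OPT}\ge(1-1/q)(1-e^{-2})n-o(n)\ge n/2.$$
Any seed other than the special candidate and the interior users of its routes saves at most one hub. Reaching a second hub requires passing through the source, or traversing a whole route at unmodified rates, which takes at least $2-\theta/10$. Such a seed has value at most $3n/q+o(n)$. The learner's average value is therefore at most $5n/q\le\gamma n/2$. ∎

### B. Splicing

**Lemma 1.** *Conditional on a cascade, $\tau_e=\xi_e$ on its transmission pairs. On all other pairs, the residuals $\tau_e-\xi_e$ are independent exponentials with rates $\alpha_e$.*

*Proof.* Fix a spanning forest rooted at the sources and the times on its edges. These determine the numbers $t_v$. The forest is the cascade exactly when $\tau_e>\xi_e$ for every other pair. This condition is a product over pairs, so memorylessness gives the claim. ∎

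Given a group of $g$ cascades with exposures $\xi^1,\dots,\xi^g$, define the total exposure $X_e=\xi_e^1+\dots+\xi_e^g$ and the *spliced time*
$$\hat\tau_e=\begin{cases}\xi^1_e+\dots+\xi^i_e&\text{if cascade $i$ is the first in which $e$ transmits,}\\ \infty&\text{if $e$ never transmits.}\end{cases}$$
Both can be computed without knowing the network.

**Lemma 2.** *The group can be coupled with a world $\tau$ so that $\hat\tau_e=\tau_e$ whenever $\tau_e\le X_e$, and $\hat\tau_e=\infty$ otherwise.*

*Proof.* Let $\tau^{g+1}$ be an independent world. For $i=g,\dots,1$ set
$$\tau^i_e=\xi^i_e+\begin{cases}0&\text{if $e$ transmits in cascade $i$,}\\ \tau_e^{i+1}&\text{otherwise.}\end{cases}$$
Inductively, $\tau^{i+1}$ is a world independent of cascade $i$, so $\tau^i$ is a world by Lemma 1. Take $\tau=\tau^1$. If $e$ ever transmits, then $\tau_e=\hat\tau_e\le X_e$. Otherwise $\tau_e>X_e$. ∎

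### C. Exposure

Splicing recovers the times that are at most their total exposure. We now show that exposures cannot be very small.

Fix an integer $1\le b\le n$. For $u\notin A_0$ and $w\ne u$, let $Y_{uw}$ be the first radius $r$ at which $B(u,r)$ contains $w$, meets $A_0$, or has more than $b$ users. This variable is positive, finite and has no atoms. Choose $\rho_{uw}$ with $\Pr(Y_{uw}>\rho_{uw})=1/2$.

**Theorem 3.** *In every connected symmetric network:*

*(a) $\Pr(Y_{uw}>j\rho_{uw})\le2^{-j}$ for every positive integer $j$.*

*(b) In a cascade started from any single user, or from $A_0\neq\emptyset$,*
$$\Pr\left(|t_u-t_w|\ge\frac{\rho_{uw}}{12\sqrt b}\right)\ge\frac18 .$$

*Proof.* (a) The variable $Y_{uw}$ is the time at which the growing ball enters a family of sets closed under taking supersets. From any state $U\ni u$, the chain enters this family within time $\rho_{uw}$ with probability at least $1/2$, since $B(U,r)\supseteq B(u,r)$. Apply the Markov property $j$ times.

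(b) Put $r=\rho_{uw}/3$ and $\lambda=1/(2\sqrt b)$. We must show that
$$\pi:=\Pr(|t_u-t_w|\ge\lambda r/2)\ge1/8.$$
We construct a perturbed world that has nearly the correct law and that delays $u$ without delaying $w$.

*The perturbation.* Let $s_x=D(u,x)$. Let $\zeta$ be the smaller of $r$ and the first radius, if any, at which the ball around $u$ has more than $b$ users. Define $\varphi(s)=s+\lambda\min\{s,\zeta\}$ and
$$\tau'_{xy}=\tau_{xy}+|\varphi(s_x)-\varphi(s_y)|-|s_x-s_y|\ \ge\ \tau_{xy}.$$
In $\tau'$, the cascade *from $u$* has the same tree as in $\tau$, with times $\varphi(s_x)$. The residuals of all other pairs are unchanged.

*Its law.* By Lemma 1, the residuals have the same conditional law in both worlds. The relative entropy of the law of $\tau'$ with respect to that of $\tau$ is therefore the relative entropy between the two cascades from $u$.

The perturbed cascade is the growth chain with all rates divided by $1+\lambda$, as long as the time is below $(1+\lambda)r$ and the ball has at most $b$ users. The law of the next transmission pair is unchanged, and at most $b$ holding times are affected. Consider a holding time whose hazard is lowered from $\nu$ to $\nu/(1+\lambda)$ on an initial interval. Direct integration shows that its relative entropy is $\lambda-\ln(1+\lambda)$ times its probability of ending in that interval. This is at most $\lambda^2/2$, whatever $\nu$ is.

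By the chain rule, the total relative entropy is at most $b\lambda^2/2=1/8$. By Pinsker's inequality, the two laws are within total variation distance $1/4$.

*Its effect.* Suppose that $Y_{uw}>3r$ and $|t_u-t_w|<\lambda r/2$. This event has probability at least $1/2-\pi$. On it, $\zeta=r$ and $D(u,w)>3r$.

We also have $t_u>r$. If the source set is $A_0$, this follows from $Y_{uw}>3r$. For a single source it follows from $t_u+t_w\ge D(u,w)>3r$ and $|t_u-t_w|<r$. Thus every source lies outside $B(u,r)$. Since distances are symmetric, the infection time of $u$ in $\tau'$ is $t'_u=t_u+\lambda r$.

Next, the shortest path from the sources to $w$ avoids $B(u,r)$. Indeed, if it contained a user $x$ of that ball, then
$$t_u\le t_x+r,\qquad t_w=t_x+D(x,w)>t_x+2r,$$
contradicting $|t_u-t_w|<r$. The times on this path are therefore unchanged. No time has decreased, so $t'_w=t_w$.

Consequently $|t'_u-t'_w|>\lambda r/2$ on our event. The total variation bound gives $1/2-\pi\le\pi+1/4$, and so $\pi\ge1/8$. ∎

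## VI. Selection Algorithm

Theorem 3 suggests that about $\sqrt b$ cascades pay for one exploration of each user inside a ball of at most $b$ users. We spend a small part of the budget on *sentinels*, which keep every ball to about $n/k$ users and keep any one user from being explored often. We first analyze the algorithm with access to independent worlds, and then run it on cascades.

### A. Reverse Searches

Choose a uniform root $v$ and an independent world. For IM let $R=B(v,h)$. For DM also draw an independent *snapshot* $I\supseteq S_A$, the set infected by time $d$ in a cascade from $S_A$, and let
$$R=\begin{cases}\{s:D(v,s)<D(v,I)\}&\text{if }D(v,I)\le h,\\ \emptyset&\text{otherwise.}\end{cases}$$
In both problems,
$$\sigma(S)=n\Pr(S\cap R\ne\emptyset). \tag{4}$$
For IM this is immediate. For DM, restart the diffusion at time $d$ by memorylessness. The two campaigns then start together from $I$ and $S\setminus I$, with time $h$ remaining.

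A *search with stop set $Z$* runs Dijkstra's algorithm from a uniform root in a fresh world. It ends when no unscanned user is within distance $h$, or when the next user is within distance $h$ and belongs to $Z$. In the second case that user is its *terminal*. Otherwise it *scans* the next user, requesting the times of all pairs joining it to unscanned users. The probability that $w$ is scanned is
$$p_Z(w)=\Pr\bigl(D(v,w)\le h,\ D(v,w)<D(v,Z)\bigr),$$
which can only decrease as $Z$ grows.

For a sentinel set $Q$, let $R^Q=R$ if $R\cap Q=\emptyset$, and $R^Q=\emptyset$ otherwise. By (4),
$$\sigma(Q\cup S)=\sigma(Q)+n\Pr(S\cap R^Q\ne\emptyset). \tag{5}$$
One search produces $R^Q$. For IM, use stop set $Q$ and return the scanned set if there is no terminal. For DM, use stop set $Q\cup I$ and return the scanned set if the terminal is in $I$. In all other cases return $\emptyset$.

### B. The Algorithm

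Let $0<\varepsilon<1/4$, let $C$ be a large absolute constant, and set
$$\ell=\lceil C\ln(n/\varepsilon)\rceil,\quad z=\lfloor\varepsilon k/\ell^2\rfloor,\quad K=\lceil\ell^5/\varepsilon^4\rceil,\quad k'=k-\lfloor2\varepsilon k\rfloor .$$
For a probability vector $x$ on $V$, write $x(R)=\sum_{w\in R}x_w$.

**Algorithm 1** Selecting the source set.

1. Let $Q$ consist of $\lfloor\varepsilon k\rfloor$ independent uniform users. Set $\delta\leftarrow1$ and $H\leftarrow V$.
2. Repeat for $\ell^2$ rounds:
   * Run $64\ell/\delta$ searches with stop set $Q\cup A_0$.
   * Remove from $H$ every user scanned at most $24\ell$ times in this round.
   * If $H\ne\emptyset$, add $z$ independent uniform members of $H$ to $Q$. Otherwise reset $H\leftarrow V$, and halve $\delta$ if $\delta>1/n$.
3. Let $x^1$ be uniform, $N=64\ell/\delta$ and $\eta=\sqrt{2\ln n/(5K)}/(k\delta)$. For rounds $j=1,\dots,K$:
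   * Draw samples $R_1,\dots,R_N$ of $R^Q$. In DM they share one fresh snapshot.
   * Set $y^j_w=\frac{k'}N\sum_{i:\,w\in R_i}(1-x^j(R_i))^{k'-1}$ for every $w$.
   * Set $x^{j+1}_w$ proportional to $x^j_w\exp(\eta y_w^j)$.
4. Return $Q$ together with $k'$ independent draws from $\bar x=\frac1K\sum_{j\le K}x^j$.

Since $|Q|\le\lfloor2\varepsilon k\rfloor$, at most $k$ users are returned. Throughout, $\delta>1/(2n)$.

Call an event *rare* if its probability is at most $2^{-\ell}$. The analysis involves $O(n^3\ell^6/\varepsilon^4)$ rare events. We choose $C\ge2560$ so large that their union has probability at most $\varepsilon$.

**Lemma 3.** *Outside rare events, no user is scanned more than $128\ell$ times in any round of Step 2, and at the end of that step*
$$\max_w p_{Q\cup A_0}(w)\le\delta\le\frac{16\ell^2W}{\varepsilon kn}. \tag{6}$$

*Proof.* Write $p=p_{Q\cup A_0}$ for the current $Q$. Suppose $\max_wp(w)\le\delta$ at the start of a round. By Chernoff bounds, each of the following events is rare:

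* $p(w)>\delta/2$ and $w$ is scanned at most $24\ell$ times;
* $p(w)\le\delta/4$ and $w$ is scanned more than $24\ell$ times;
* $w$ is scanned more than $128\ell$ times.

Outside these events, a user removed from $H$ has $p(w)\le\delta/2$ from then on. So $\max_wp(w)\le\delta$ is preserved when $\delta$ is halved.

Let $\mu=W/(n(z+1))$. Since $z+1\le k\le W$, we have $\mu\ge1/n$. Draw $w_0,\dots,w_z$ independently and uniformly from $H$. For each $i$, consider the event that $w_i$ is within distance $h$ of the root and strictly closer to it than every other draw. These $z+1$ events are disjoint and equally likely. Their union has probability at most $W/n$, so each has probability at most $\mu$.

Hence, after $z$ sentinels are added, the average of $p$ over $H$ has expectation at most $\mu$. If $\delta\ge16\mu$, Markov's inequality shows that at most $|H|/4$ members of $H$, in expectation, still have $p(w)>\delta/4$. Outside the rare events above, only those members survive the next round.

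For any value $\delta\ge16\mu$, the probability that none of those events occurs and $H$ stays nonempty for $\ell$ rounds is thus at most $n4^{1-\ell}\le2^{-\ell}$. There are at most $\log_2n\le\ell$ such values of $\delta$. After $\ell^2$ rounds we therefore have $\delta<16\mu$. Finally, $z+1\ge\varepsilon k/\ell^2$ gives (6). ∎

**Lemma 4.** *Condition on an outcome of Step 2 satisfying (6). Outside rare events, no user is scanned more than $128\ell$ times in any round of Step 3. Moreover, the output $S$ satisfies*
$$\mathbb E\sigma(S)\ge(1-1/e)(1-2\varepsilon)\mathrm{OPT}-\varepsilon W.$$

*Proof.* The function
$$F(x)=\mathbb E\bigl[1-(1-x(R^Q))^{k'}\bigr]$$
is concave on the probability simplex. By (5), $\mathbb E\sigma(S)=\sigma(Q)+n\,\mathbb EF(\bar x)$.

By submodularity, an optimal set of size $k$ has a subset $O$ of size $k'$ with $\sigma(O)\ge(1-2\varepsilon)\mathrm{OPT}$. Let $x^*$ be uniform on $O$. Then $F(x^*)\ge(1-1/e)\Pr(O\cap R^Q\ne\emptyset)$, and hence
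$$\sigma(Q)+nF(x^*)\ge(1-1/e)\,\sigma(Q\cup O)\ge(1-1/e)(1-2\varepsilon)\mathrm{OPT}. \tag{7}$$

Given the earlier rounds, $y^j$ has expectation $\nabla F(x^j)$. Given also the snapshot, the searches of round $j$ are independent, and their stop set contains $Q\cup A_0$. Each scans $w$ with probability at most $\delta$, so it is rare for $w$ to be scanned more than $2\delta N=128\ell$ times. Since $\|y^j\|_\infty\le k$ always,
$$\mathbb E\|y^j\|_\infty^2\le4k^2\delta^2+k^2n2^{-\ell}\le5k^2\delta^2 .$$

The standard regret bound for exponential weights [22] states that, for any vectors $y^j$ and any probability vector $x^*$,
$$\sum_{j=1}^K\langle y^j,x^*-x^j\rangle\le\frac{\ln n}{\eta}+\frac\eta2\sum_{j=1}^K\|y^j\|_\infty^2 .$$
Taking expectations and using concavity and (6),
$$n\bigl(F(x^*)-\mathbb EF(\bar x)\bigr)\le nk\delta\sqrt{\frac{10\ln n}{K}}\le16\,\varepsilon W\sqrt{\frac{10\ln n}{\ell}}\le\varepsilon W.$$
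Together with (7), this proves the lemma. ∎

### C. Running the Algorithm on Cascades

Let $b=\min\{n,\lceil n\ell/\lfloor\varepsilon k\rfloor\rceil\}$, with $b=n$ when $\varepsilon k<1$. In all cases $b\le3n\ell/(\varepsilon k)$. Put $g=\lceil192\,\ell\sqrt b\,\rceil$.

Give each round its own $256\ell$ groups of $g$ cascades. When a pair $e$ is requested for the $i$-th time in that round, answer with its spliced time $\hat\tau_e$ from group $i$. If the groups run out, stop and return the empty set. In DM, each round of Step 3 takes its snapshot from one further cascade. This implementation uses no information about the network beyond the data.

**Lemma 5.** *The implementation can be coupled with Algorithm 1 run on independent worlds so that their outputs agree with probability at least $1-\varepsilon$.*

*Proof.* Couple each group with a world by Lemma 2, independently across groups. Define an *ideal run* that answers requests with the entries of these worlds, and with further independent worlds if the groups run out. Each request is determined by earlier answers and independent randomness, and no entry is requested twice. The ideal run therefore has exactly the law of Algorithm 1. We complete the times requested by each of its searches to a full fresh world.

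Outside rare events, the following four statements hold.

1. *No pair is requested more than $256\ell$ times in a round.* Each request scans an endpoint of the pair, so this follows from Lemmas 3 and 4.
2. *No search scans more than $b$ users.* This is trivial if $b=n$. Otherwise, the $b$ users nearest the root avoid the sentinels of Step 1 with probability at most $(1-b/n)^{\lfloor\varepsilon k\rfloor}\le e^{-\ell}$.
3. *In the world of every search, $Y_{uw}\le\ell\rho_{uw}$ for all $u\notin A_0$ and $w\neq u$.* This is Theorem 3(a).
4. *In every group, $X_{\{u,w\}}\ge\ell\rho_{uw}$ for all such $u,w$.* By Theorem 3(b) and a Chernoff bound, at least $g/16$ of the group's cascades give exposure at least $\rho_{uw}/(12\sqrt b)$, except with probability $e^{-g/64}\le e^{-\ell}$.

Assume all four and consider an ideal search with root $v$. Let $(u,w)$ be an edge of its shortest path tree, where $u$ is the parent and $w$ is scanned or terminal. Then $\tau_{uw}=D(u,w)$.

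Every user at distance less than $\tau_{uw}$ from $u$ is closer to $v$ than $w$ is, and so has been scanned. There are thus at most $b$ such users, and none is in $A_0$. It follows that
$$\tau_{uw}=Y_{uw}\le\ell\rho_{uw}\le X_{\{u,w\}},$$
where the last quantity belongs to the group that supplied this time. By Lemma 2, the spliced time of this edge is correct.

Splicing therefore preserves every edge of the search tree and can only increase other times. The search scans the same users in the same order and has the same terminal. By induction over searches, both runs make the same requests and return the same set. ∎

**Theorem 4.** *Consider a connected network with symmetric exponential transmission times, and complete cascades that record infectors, with sources as in Section IV. For every $\varepsilon\in(0,1)$, a learner using*
$$m=O\!\left(\sqrt{n/k}\;\varepsilon^{-5}\log^{8}(n/\varepsilon)\right)$$
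*cascades and $\mathrm{poly}(n,1/\varepsilon)$ real arithmetic operations returns at most $k$ users with*
$$\mathbb E\sigma(S)\ge(1-1/e)\mathrm{OPT}-\varepsilon W.$$
*In particular, it achieves $(1-1/e)\mathrm{OPT}-\varepsilon n$ for DM and $(1-1/e-\varepsilon)\mathrm{OPT}$ for IM.*

*Proof.* First let $\varepsilon<1/4$. The number of cascades is at most
$$(\ell^2+K)\cdot256\ell\cdot g+K=O\bigl(\ell^{7.5}\varepsilon^{-4.5}\sqrt{n/k}\bigr).$$
Each round performs at most $128\ell n$ searches, so the running time is polynomial.

By Lemmas 3 and 4 and $\mathrm{OPT}\le W$, the ideal run has expected value at least $(1-1/e)\mathrm{OPT}-4\varepsilon W$. By Lemma 5, running on cascades loses at most a further $\varepsilon\,\mathrm{OPT}$. Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. ∎

Theorem 1 with $\gamma=1/2$ shows that, for sufficiently small fixed $\varepsilon$ and $k\le cn$, this number of cascades is optimal up to logarithmic factors.

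## VII. Conclusion

In a connected network with symmetric exponential transmission times, the adversary's own cascades contain enough information to plan a counter campaign, provided they are complete and record infectors. For a small fixed accuracy and budgets up to a constant fraction of the network, the worst-case number of cascades needed is $\sqrt{n/k}$ up to logarithmic factors. The same law governs influence maximization from an arbitrary fixed source. For disinformation minimization, any fixed asymmetry makes the requirement exponential.

Three questions remain. First, our logarithmic factors and constants are large, and a practical version of splicing needs a sharper analysis and an experimental evaluation. Second, we do not know the sample complexity when cascades record infection times but not infectors. Third, our proofs rely on memorylessness, and it would be useful to know which other transmission laws obey the same square-root law.

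## References

[1] C. Luo, K. Cui, X. Zheng, and D. Zeng, "Time critical disinformation influence minimization in online social networks," in *Proc. IEEE JISIC*, 2014.

[2] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *Proc. KDD*, 2003.

[3] M. Gomez-Rodriguez and B. Schölkopf, "Influence maximization in continuous time diffusion networks," in *Proc. ICML*, 2012.

[4] C. Budak, D. Agrawal, and A. El Abbadi, "Limiting the spread of misinformation in social networks," in *Proc. WWW*, 2011.

[5] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier, "Maximizing social influence in nearly optimal time," in *Proc. SODA*, 2014.

[6] G. Tong et al., "An efficient randomized algorithm for rumor blocking in online social networks," in *Proc. INFOCOM*, 2017.

[7] M. Gomez-Rodriguez, D. Balduzzi, and B. Schölkopf, "Uncovering the temporal dynamics of diffusion networks," in *Proc. ICML*, 2011.

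[8] P. Netrapalli and S. Sanghavi, "Learning the graph of epidemic cascades," in *Proc. SIGMETRICS*, 2012.

[9] B. Abrahao, F. Chierichetti, R. Kleinberg, and A. Panconesi, "Trace complexity of network inference," in *Proc. KDD*, 2013.

[10] H. Daneshmand, M. Gomez-Rodriguez, L. Song, and B. Schölkopf, "Estimating diffusion network structures: Recovery conditions, sample complexity and soft-thresholding algorithm," in *Proc. ICML*, 2014.

[11] E. Balkanski, A. Rubinstein, and Y. Singer, "The limitations of optimization from samples," in *Proc. STOC*, 2017.

[12] W. Chen, X. Sun, J. Zhang, and Z. Zhang, "Network inference and influence maximization from samples," in *Proc. ICML*, 2021.

[13] D. Eckles, H. Esfandiari, E. Mossel, and M. A. Rahimian, "Seeding with costly network information," *Operations Research*, vol. 70, 2022.

[14] G. Sadeh, E. Cohen, and H. Kaplan, "Sample complexity bounds for influence maximization," in *Proc. ITCS*, 2020.

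[15] F. Spaeh, T. Haris, A. Ene, and H. L. Nguyen, "Efficient algorithms for influence maximization in general models and observed cascades," arXiv:2606.22241, 2026.

[16] Q. Guo, S. Wang, Z. Wei, and M. Chen, "Influence maximization revisited: Efficient reverse reachable set generation with bound tightened," in *Proc. SIGMOD*, 2020.

[17] Z. Zhang, "Budget-independent influence maximization in nearly linear time," arXiv:2609.23604, 2026.

[18] T. Mandel, Y.-E. Liu, E. Brunskill, and Z. Popović, "Offline evaluation of online reinforcement learning algorithms," in *Proc. AAAI*, 2016.

[19] S. Chatterjee, "A general method for lower bounds on fluctuations of random variables," *Annals of Probability*, vol. 47, 2019.

[20] D. Aldous, "Weak concentration for first passage percolation times on graphs and general increasing set-valued processes," *ALEA*, vol. 13, 2016.

[21] Y. Cheng, Z. Jiang, K. Munagala, and K. Wang, "Group fairness in committee selection," in *Proc. EC*, 2019.

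[22] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM Journal on Optimization*, vol. 19, 2009.
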